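# Connectedness in Set Optimization without Scalarization

Claude

*Autonomous unpublished manuscript*

We give a short direct proof of a theorem of Jiménez: on a compact convex set, the weak minimal solutions of a set optimization problem form a connected set when the objective is cone-continuous, natural quasi cone-convex and cone-compact valued. Both the lower and the upper set less relation are covered, the latter for cone-convex values. Under strict natural quasi cone-convexity, the minimal solutions form a connected set as well. The proof reroutes a path along two segments and then extracts a finite subcover.

*Keywords:* Set optimization, connectedness, weak minimal solution, set less relations, natural quasi cone-convexity.

*2020 Mathematics Subject Classification:* 49J53, 90C29.

## 1. Introduction

In set optimization the values of the objective are sets, and two values need not be comparable. A problem therefore tends to have many solutions, and it is natural to ask whether they form a connected set.

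The customary tool for this question is scalarization. The solution set is written as the union of the sets of minimizers of a family of real functions. These sets are shown to be nonempty, connected and upper continuous in the parameter, and a theorem on images of connected sets under set-valued maps [4, Proposition 2.5.8] gives the conclusion.

For vector problems, connectedness of the weakly efficient set under quasiconvexity and compactness assumptions was proved by Warburton [16] and Helbig [8]. For set problems, Han, Wang and Huang [7] obtained arcwise connectedness, and Chen and Han [2] contractibility, under strict generalized convexity assumptions. Han [5] treated approximate solutions with a Gerstewitz-type scalarization; later work based on cone sequential compactness is summarized in [6].

The result we are concerned with is due to Jiménez [10, Theorems 3.9–3.12]. The feasible set is compact and convex. The objective is cone-continuous and natural quasi cone-convex, and its values are cone-compact (and cone-convex, for the upper relation). The conclusion is that the weak minimal solutions form a connected set, and so do the minimal solutions if the quasi convexity is strict. The proof adapts the scheme of [5] to two set extensions of the oriented distance. It takes from [9, 11, 12] their finiteness, monotonicity, strict monotonicity, convexity and joint continuity, together with a scalar characterization of weak minimality.

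In this paper we prove the same four theorems from the definitions, with no scalarizing function and no solution mapping. The idea is that the points not strictly dominated by any member of a given *finite* set form a path connected set. Indeed, if a path crosses the region strictly dominated by a point $c$, we replace the part between its first entry and last exit by two segments meeting at $c$. Compactness then takes us from finite sets to the whole feasible set.

Reducing to finitely many dominating points is the idea behind the existence theorem of Bergstrom [1] and Walker [15]. Our last step is the classical argument that a directed intersection of compact connected sets is connected [3, Section 6.1]. The lemmas below are elementary and largely known, and we include their proofs. Our contribution is the rerouting step, for which we know of no earlier use in this setting.

## 2. Preliminaries

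Let $X$ and $Y$ be real normed spaces, let $\emptyset\neq S\subset X$, and let $F:X\rightrightarrows Y$ have nonempty values on $S$. The segment joining $x,y\in X$ is written $[x,y]$.

We fix a pointed convex cone $K\subset Y$ with nonempty interior. It need not be closed, and $\bar K$ denotes its closure. Recall that $\bar K+\operatorname{int}K=\operatorname{int}K$. We leave aside the case $Y=\{0\}$, in which all the solution sets below equal $S$. Thus $0\notin\operatorname{int}K$.

A set $A\subset Y$ is *$K$-convex* if $A+K$ is convex. It is *$K$-compact* if every cover of $A$ by sets $G_\alpha+K$, with $G_\alpha$ open, has a finite subcover.

For nonempty $A,B\subset Y$, the lower and upper set less relations [13] and their strict versions are
$$A\le_K^l B\iff B\subset A+K,\qquad A\ll_K^l B\iff B\subset A+\operatorname{int}K,$$
$$A\le_K^u B\iff A\subset B-K,\qquad A\ll_K^u B\iff A\subset B-\operatorname{int}K.$$
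Throughout, $j\in\{l,u\}$. The relation $\le_{\bar K}^j$ is defined in the same way with $\bar K$. It is reflexive and transitive, it is implied by $\le_K^j$, and
$$A\ll_K^j B\le_{\bar K}^j D\ \Longrightarrow\ A\ll_K^j D. \tag{1}$$

**Definition 2.1.** [4] The map $F$ is *$K$-continuous* on $S$ if, for every $x_0\in S$ and every open set $G\subset Y$,

- (i) $F(x_0)\subset G$ implies $F(x)\subset G+K$ for all $x$ near $x_0$;
- (ii) $F(x_0)\cap G\ne\emptyset$ implies $F(x)\cap(G-K)\neq\emptyset$ for all $x$ near $x_0$.

Replacing $K$ by $-K$ gives the notions of $(-K)$-convexity, $(-K)$-compactness and $(-K)$-continuity.

**Definition 2.2.** [7, 10] Let $S$ be convex. The map $F$ is *natural quasi $\le_K^j$-convex* on $S$ if, given $x_1,x_2\in S$ and $t\in(0,1)$, some $\lambda\in[0,1]$ satisfies
$$F(tx_1+(1-t)x_2)\le_K^j\lambda F(x_1)+(1-\lambda)F(x_2).$$
It is *strictly natural quasi $\le_K^j$-convex* on $S$ if this holds with $\ll_K^j$ whenever $x_1\ne x_2$.

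The strict notion implies the other one, since $\lambda=1$ works when $x_1=x_2$.

We study the problem
$$(\mathrm{SOP})\qquad \le_K^j\text{-}\min F(x)\quad\text{subject to }x\in S.$$

**Definition 2.3.** A point $p\in S$ is a *minimal solution* of (SOP) if every $c\in S$ with $F(c)\le_K^jF(p)$ also satisfies $F(p)\le_K^jF(c)$. *Weak minimal solutions* are defined likewise with $\ll_K^j$. The two solution sets are denoted by $\operatorname{Min}_j(F,S)$ and $\operatorname{wMin}_j(F,S)$.

Cone-compactness will be used only through the following standard facts (compare [14]), which also apply with $-K$ in place of $K$.

**Lemma 2.4.** *Let $A\subset Y$ be nonempty and $K$-compact.*

- (i) *If $G$ is open and $A\subset G$, then $A\subset B+\operatorname{int}K$ for some finite set $B\subset G$.*
- (ii) *$A+\bar K$ is closed.*
- (iii) *$A\not\subset A+\operatorname{int}K$.*

**Proof.** (i) Fix $e\in\operatorname{int}K$. Each $a\in A$ satisfies $a-\varepsilon e\in G$ for small $\varepsilon>0$. Hence the sets $b+\operatorname{int}K=(b+\operatorname{int}K)+K$, $b\in G$, cover $A$, and finitely many of them suffice.

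(ii) If $y\notin A+\bar K$, apply (i) with $G=Y\setminus(y-\bar K)$. The closed set $B+\bar K$ contains $A+\bar K$ and omits $y$.

(iii) Otherwise, (i) with $G=A+\operatorname{int}K$ gives a nonempty finite set $B\subset A+\operatorname{int}K\subset B+\operatorname{int}K$. Then $B$ has no minimal element for the strict order induced by $\operatorname{int}K$, which is impossible. □

## 3. Closedness and connectedness

In this section $S$ is compact and convex, and $F$ satisfies the hypothesis $(H_j)$ corresponding to the chosen relation:

- $(H_l)$ $F$ is $K$-continuous and $K$-compact valued on $S$.
- $(H_u)$ $F$ is $(-K)$-continuous, $(-K)$-compact valued and $(-K)$-convex valued on $S$.

For $c,x\in S$ we write
$$c\prec x\iff F(c)\ll_K^jF(x),\qquad c\preceq x\iff F(c)\le_{\bar K}^jF(x).$$
Clearly $c\prec x$ implies $c\preceq x$. By (1) and Lemma 2.4(iii),
$$c\prec z\preceq x\ \Longrightarrow\ c\prec x,\qquad\text{and}\qquad c\prec c\ \text{ never holds}. \tag{2}$$
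In particular, $c\prec x$ rules out $x\preceq c$. Setting $U(c)=\{x\in S:c\prec x\}$, we therefore obtain from Definition 2.3
$$\operatorname{Min}_j(F,S)\subset\operatorname{wMin}_j(F,S)=S\setminus\bigcup_{c\in S}U(c). \tag{3}$$

The next two lemmas express continuity and convexity in terms of $\prec$ and $\preceq$.

**Lemma 3.1.** *For each $c\in S$, the set $U(c)$ is open in $S$ and the set $\{x\in S:c\preceq x\}$ is closed.*

**Proof.** We check that each of the conditions $c\prec x_0$ and $c\not\preceq x_0$ persists near $x_0$.

Let $j=l$. The first condition says that $F(x_0)$ lies in the open set $G=F(c)+\operatorname{int}K$, and $G+K=G$. The second says that $F(x_0)$ meets $G'=Y\setminus(F(c)+\bar K)$, which is open by Lemma 2.4(ii), and $G'-K=G'$. Both persist by Definition 2.1.

Let $j=u$, and use Definition 2.1 and Lemma 2.4 for the cone $-K$. If $c\prec x_0$, Lemma 2.4(i) gives a finite set $B\subset F(x_0)-\operatorname{int}K$ with $F(c)\subset B-\operatorname{int}K$. Since $F(x_0)$ meets each of the finitely many sets $b+\operatorname{int}K$, $b\in B$, so does $F(x)$ for $x$ near $x_0$. Then $B\subset F(x)-\operatorname{int}K$, whence $c\prec x$.

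If $c\not\preceq x_0$, there is $v\in F(c)$ such that $F(x_0)$ lies in the open set $G=Y\setminus(v+\bar K)$. As $G-K=G$, we have $F(x)\subset G$, and so $c\not\preceq x$, for $x$ near $x_0$. □

**Lemma 3.2.** *Let $F$ be natural quasi $\le_K^j$-convex on $S$, and let $c\preceq p$. Then $z\preceq p$ for all $z\in[c,p]$. If $F$ is strictly natural quasi $\le_K^j$-convex on $S$ and $c\ne p$, then $(c+p)/2\prec p$.*

**Proof.** For every $\lambda\in[0,1]$,
$$\lambda F(c)+(1-\lambda)F(p)\ \le_{\bar K}^j\ \lambda F(p)+(1-\lambda)F(p)\ \le_{\bar K}^j\ F(p).$$
The first inequality comes from $c\preceq p$. The second holds for $j=l$ because $F(p)\subset\lambda F(p)+(1-\lambda)F(p)$, and for $j=u$ because $F(p)-K$ is convex. Definition 2.2 now gives the first assertion by transitivity (the endpoints are immediate) and the second by (1). □

The same computation appears in [10, Proposition 2.10], and the openness of $U(c)$ for $j=l$ in the proof of [10, Proposition 3.1]. We come to the main result, which contains Theorems 3.9 and 3.11 of [10].

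**Theorem 3.3.** *Let $S$ be nonempty, compact and convex, and let $j\in\{l,u\}$. If $F$ satisfies $(H_j)$ and is natural quasi $\le_K^j$-convex on $S$, then $\operatorname{wMin}_j(F,S)$ is nonempty, compact and connected.*

**Proof.** For $E\subset S$ put
$$W_E=S\setminus\bigcup_{c\in E}U(c).$$
These sets are compact by Lemma 3.1, and $W_S=\operatorname{wMin}_j(F,S)$ by (3). If $p\in W_E$ and $z\preceq p$, then $z\in W_E$ by (2). Hence Lemma 3.2 gives, for every $E\subset S$ and $c\in S$,
$$p\in W_E,\quad c\preceq p\quad\Longrightarrow\quad[c,p]\subset W_E. \tag{4}$$

**Step 1.** *$W_E$ is path connected for every finite $E$.* We use induction, starting from the convex set $W_\emptyset=S$. Suppose that $W_E$ is path connected, let $E'=E\cup\{c\}$, and take $a,b\in W_{E'}=W_E\setminus U(c)$. Choose a path $\gamma:[0,1]\to W_E$ from $a$ to $b$.

If $\gamma$ avoids $U(c)$, it already lies in $W_{E'}$. Otherwise $T=\gamma^{-1}(U(c))$ is a nonempty open subset of $(0,1)$. Neither $s=\inf T$ nor $t=\sup T$ belongs to $T$, so $\gamma([0,s])$ and $\gamma([t,1])$ lie in $W_{E'}$.

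The points $p=\gamma(s)$ and $q=\gamma(t)$ are limits of points of $U(c)$, so $c\preceq p$ and $c\preceq q$ by Lemma 3.1. By (4) applied to $E'$, the segments $[p,c]$ and $[c,q]$ lie in $W_{E'}$. Thus
$$a\ \xrightarrow{\ \gamma\ }\ p\ \xrightarrow{\ \text{segment}\ }\ c\ \xrightarrow{\ \text{segment}\ }\ q\ \xrightarrow{\ \gamma\ }\ b$$
is a path in $W_{E'}$.

**Step 2.** *$W_S$ is connected.* Otherwise the compact set $W_S$ is covered by two disjoint open subsets $O_1,O_2$ of $X$, each of which meets it. The sets $U(c)$, $c\in S$, form an open cover in $S$ of the compact set $S\setminus(O_1\cup O_2)$. A finite subcover yields a finite set $E$ with
$$W_S\subset W_E\subset O_1\cup O_2.$$
Then $W_E$ is disconnected, contrary to Step 1.

Finally, if $W_S$ were empty, finitely many sets $U(c)$, $c\in E$, would cover $S$. But $\prec$ is a strict order by (2), and a $\prec$-minimal element of $E$ belongs to none of these sets. □

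The result for minimal solutions, which contains Theorems 3.10 and 3.12 of [10], follows as in that paper from the equality of the two solution sets.

**Theorem 3.4.** *Let $S$ be nonempty, compact and convex, and let $j\in\{l,u\}$. If $F$ satisfies $(H_j)$ and is strictly natural quasi $\le_K^j$-convex on $S$, then $\operatorname{Min}_j(F,S)$ equals $\operatorname{wMin}_j(F,S)$ and is nonempty, compact and connected.*

**Proof.** Let $p\in\operatorname{wMin}_j(F,S)$, and let $c\in S$ satisfy $F(c)\le_K^jF(p)$. If $c\ne p$, Lemma 3.2 gives $(c+p)/2\prec p$, contrary to (3). So $c=p$, and $p$ is a minimal solution. The opposite inclusion is part of (3), and Theorem 3.3 applies. □

## References

- [1] T. C. Bergstrom: *Maximal elements of acyclic relations on compact sets*, J. Econom. Theory 10 (1975) 403–404.
- [2] B. Chen, Y. Han: *Contractibility of the solution sets for set optimization problems*, arXiv:2311.15185 (2023).
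- [3] R. Engelking: *General Topology*, 2nd ed., Heldermann, Berlin (1989).
- [4] A. Göpfert, H. Riahi, C. Tammer, C. Zălinescu: *Variational Methods in Partially Ordered Spaces*, Springer, New York (2003).
- [5] Y. Han: *Connectedness of the approximate solution sets for set optimization problems*, Optimization 71/16 (2022) 4819–4834.
- [6] Y. Han: *Cone sequential compactness, weak minimal point sets, and applications to set optimization problems*, arXiv:2612.31957 (2026).
- [7] Y. Han, S. H. Wang, N. J. Huang: *Arcwise connectedness of the solution sets for set optimization problems*, Oper. Res. Lett. 47/3 (2019) 168–172.
- [8] S. Helbig: *On the connectedness of the set of weakly efficient points of a vector optimization problem in locally convex spaces*, J. Optim. Theory Appl. 65 (1990) 257–270.
- [9] L. Huerga, B. Jiménez, V. Novo, A. Vílchez: *Six set scalarizations based on the oriented distance: continuity, convexity and application to convex set optimization*, Math. Methods Oper. Res. 93/2 (2021) 413–436.
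- [10] B. Jiménez: *Connectedness in set optimization via a nonlinear scalarization*, Minimax Theory Appl. 9/2 (2024) 325–339.
- [11] B. Jiménez, V. Novo, A. Vílchez: *Characterization of set relations through extensions of the oriented distance*, Math. Methods Oper. Res. 91/1 (2020) 89–115.
- [12] B. Jiménez, V. Novo, A. Vílchez: *Six set scalarizations based on the oriented distance: properties and application to set optimization*, Optimization 69/3 (2020) 437–470.
- [13] D. Kuroiwa, T. Tanaka, T. X. D. Ha: *On cone convexity of set-valued maps*, Nonlinear Anal. 30/3 (1997) 1487–1496.
- [14] D. T. Luc: *Theory of Vector Optimization*, Lecture Notes in Economics and Mathematical Systems 319, Springer, Berlin (1989).
- [15] M. Walker: *On the existence of maximal elements*, J. Econom. Theory 16 (1977) 470–474.
- [16] A. R. Warburton: *Quasiconcave vector maximization: connectedness of the sets of Pareto-optimal and weak Pareto-optimal alternatives*, J. Optim. Theory Appl. 40 (1983) 537–557.
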